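# NEIGHBORLY REGIONS OF WEIGHTED ANALYTIC CENTERS FOR LINEAR MATRIX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $\mathcal W$ be the region of weighted analytic centers of $q$ linear matrix inequalities (LMIs) in $n\ge2$ variables. Each feasible boundary point of $\mathcal W$ has a largest set of constraints whose boundary forces are positively linearly dependent. We call this set a *face*. Put
$$\kappa(n)=\left\lfloor\frac{3n-1}{2}\right\rfloor .$$
For every $q>\kappa(n)$ we construct $q$ diagonal LMIs, of size at most $3\cdot12^n$, for which every nonempty set of at most $\kappa(n)$ constraints is a face. This is best possible for matrices of bounded size: for fixed $k>\kappa(n)$, only $O(q^{k-\delta})$ sets of $k$ constraints are faces, with $\delta>0$. The corresponding threshold for convex polytopes is $\lfloor n/2\rfloor$.

We also show that a generic system of bounded matrix size has $O(q^{2n-2+\gamma})$ faces for every $\gamma>0$. When the size bound is at least $3\cdot12^n$, the worst case for generic systems is therefore $q^{2+o(1)}$ in the plane and $q^{4+o(1)}$ in $\mathbb R^3$.

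*Key words and phrases:* Linear matrix inequalities, Weighted analytic center, Pareto set, Neighborliness.

*2020 Mathematics Subject Classification.* 90C22, 90C29, 52C45.

## 1. INTRODUCTION

Weighted analytic centers generalize the points on the central path of a semidefinite program. Pressman and Jibrin [14] defined them for systems of LMIs, and Jibrin and Swift [7] studied the boundary of the region that they fill. This paper asks how complicated that boundary can be.

Let $n\ge 2$ and $[q]=\{1,\dots,q\}$. Take symmetric matrices $A_i^{(j)}$ and the constraints
$$A^{(j)}(x)=A_0^{(j)}+\sum_{i=1}^n x_iA_i^{(j)}\succ0,\qquad j\in[q]. \tag{1.1}$$
Their common solutions form the feasible region $\mathcal R$.

**Assumption 1.** Every system considered has a bounded, nonempty feasible region.

The *potential* of constraint $j$ is $\phi_j=-\log\det A^{(j)}$, and its *boundary force* is $-\nabla\phi_j$. A *weighted analytic center* is the minimizer over $\mathcal R$ of a sum $\sum\omega_j\phi_j$ with all $\omega_j>0$. These minimizers form the region $\mathcal W$.

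Jibrin and Swift [7, Theorem 5.4] attach to each point of $\partial\mathcal W\cap\mathcal R$ a set $J$ of constraints. The forces in $J$ balance within a hyperplane, and all other forces point to one side of it. We call $J$ a *face*. They note that this theorem does not control $|J|$, and they extract from $J$ a balanced subset with at most $n$ elements. Their WF algorithm then looks for the boundary by sampling $n$-element subsets of $[q]$.

Call a system *$k$-neighborly* if every nonempty set of at most $k$ constraints is a face. If the constraints are balls, as in [7, Example 3.3], the faces come from the convex hull of the centers. There are then $O(q^{\lfloor n/2\rfloor})$ faces, and for $q\ge n+2$ the system is at most $\lfloor n/2\rfloor$-neighborly. One might hope for similar bounds in general, and hence for a much shorter list of subsets to sample.

Our main result, Theorem 5.1, gives the true threshold. Arbitrarily large $k$-neighborly systems of bounded matrix size exist exactly when $k\le\kappa(n)=\lfloor(3n-1)/2\rfloor$. Our examples have at least $\binom q{\kappa(n)}$ faces. For $n\ge3$ this is of larger order than the number of subsets available to the WF algorithm, and we show that none of those subsets can be omitted. For generic systems of bounded matrix size with $n=2,3$, the examples attain the largest possible exponent of $q$.

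The closest work besides [7] concerns multiobjective optimization, since $\mathcal W$ consists of Pareto optima of $(\phi_1,\dots,\phi_q)$. The convex hull description for distance functions is due to Kuhn [9]. Ward [16], Lovison and Pecci [11], and Gebken, Peitz and Dellnitz [4] describe boundaries of Pareto sets by subproblems with fewer objectives. Hamada et al. [6] give conditions under which a Pareto set is a simplex. These results describe structure, and we know of no earlier threshold of the present kind. The quadratic count in the plane has an analogue in the convex hull of $q$ moving points, which can change $\Omega(q^2)$ times [1].

The construction combines the nonnegative polynomials that make cyclic polytopes neighborly with widely separated scales, a device familiar from [2]. The proof that it is optimal uses Ramsey's theorem and a lemma of Kaplan, Onshuus and Usvyatsov [8].

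## 2. BACKGROUND

Vectors are *positively dependent* if some combination of them with strictly positive coefficients is zero. Thus $x\in\mathcal R$ lies in $\mathcal W$ exactly when all $q$ gradients $\nabla\phi_j(x)$ are positively dependent. Every potential is convex. It is strictly convex if its constraint alone has a bounded solution set [7, Lemma 2.3].

**Theorem 2.1** ([7, Theorem 5.4]). *For each $x\in\partial\mathcal W\cap\mathcal R$ there are a nonempty $J\subseteq[q]$ and $s\ne0$ such that the vectors $\nabla\phi_j(x)$, $j\in J$, are positively dependent and*
$$s\cdot\nabla\phi_j(x)=0\quad(j\in J),\qquad s\cdot\nabla\phi_j(x)>0\quad(j\notin J). \tag{2.1}$$

Taking inner products with $s$ shows that $J$ contains every set whose gradients are positively dependent at $x$. So $x$ determines $J$. The *faces* of the system are the sets $J$ obtained in this way.

**Example 2.1.** The ball with center $c_j$ and radius $r_j$ is described by an LMI whose determinant is a constant multiple of $r_j^2-|x-c_j|^2$. Then $\nabla\phi_j(x)$ is a positive multiple of $x-c_j$. By (2.1), a face consists of the centers on some face of $\operatorname{conv}\{c_j\}$. The upper bound theorem [13] says that a polytope of fixed dimension $D$ with at most $q$ vertices has $O(q^{\lfloor D/2\rfloor})$ faces. This and Radon's theorem give the bounds quoted in the introduction.

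We will recognize faces by a partial converse of Theorem 2.1.

**Lemma 2.2.** *Suppose all potentials are strictly convex, and let $\varnothing\ne J\ne[q]$. If $x\in\mathcal R$ and $s$ satisfy (2.1), and the vectors $\nabla\phi_j(x)$, $j\in J$, are positively dependent, then $x\in\partial\mathcal W$ and $J$ is a face.*

*Proof.* By (2.1), $x\notin\mathcal W$. For suitable positive weights, $x$ is the unique minimizer of $\sum_{j\in J}\omega_j\phi_j$. On any small sphere centered at $x$, this function exceeds its value at $x$. That remains true after adding a small positive multiple of $\sum_{j\notin J}\phi_j$. Hence the sphere encloses a weighted analytic center. □

We also use the Poincaré–Miranda theorem [10]. Suppose that $f_1,\dots,f_r$ are continuous on a closed box in $\mathbb R^r$, and that each $f_i$ has opposite signs on the two facets perpendicular to the $i$th axis. Then the $f_i$ have a common zero in the box.

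## 3. EXAMPLES OF NEIGHBORLY REGIONS

The first lemma inserts a small polynomial into a potential. It controls the error separately for each monomial, which matters because our monomials will have very different magnitudes.

**Lemma 3.1.** *Fix a finite set $\mathcal A$ of nonzero exponent vectors such that every variable occurs in some $x^\alpha$, $\alpha\in\mathcal A$. There is a function $\psi$, analytic near $0$, with $\partial_i\psi=x_i(1+o(1))$ and the following property.*

*To each polynomial $P=\sum_{\alpha\in\mathcal A}\eta_\alpha x^\alpha$ with small coefficients corresponds a diagonal LMI of size $\sum_\alpha2^{|\alpha|}$. Its solution set is bounded and contains a fixed neighborhood of $0$. Its potential satisfies, as $(\eta,x)\to0$,*
$$\partial_i\phi=\partial_i\psi+\sum_\alpha(1+o(1))\,\eta_\alpha\,\partial_ix^\alpha+O\Big(|x_i|\sum_{\alpha:\ \alpha_i>0}\eta_\alpha^2\Big). \tag{3.1}$$

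*Proof.* For $r\ge1$, the function
$$\Phi(\eta,w)=-\sum_{b\in\{-1,1\}^r}\log\big(1+b_1\cdots b_r\,\eta+b_1w_1+\dots+b_rw_r\big)$$
is the potential of a diagonal LMI of size $2^r$ in the variables $w$. That LMI implies $\sum|w_l|<1+|\eta|$.

Changing the signs of $\eta$ and of any one $w_l$ permutes the summands. Hence, in each monomial of the Taylor series of $\Phi$, all $r+1$ exponents have the same parity. Thus
$$\Phi=E(\eta^2,w_1^2,\dots,w_r^2)+\eta\,w_1\cdots w_r\,\Omega(\eta^2,w_1^2,\dots,w_r^2)$$
with $E$ and $\Omega$ analytic. Expanding the logarithm gives $\Omega(0)=(-1)^{r+1}2^rr!\ne0$. It also shows that the quadratic part of $\Phi(0,w)$ is $2^{r-1}|w|^2$.

Define $\rho_i>0$ by $\rho_i^{-2}=\sum_\alpha2^{|\alpha|}\alpha_i$. For each $\alpha$ take one such block with $r=|\alpha|$, and substitute $\rho_ix_i$ for $\alpha_i$ of the variables $w_l$. For $\eta$ substitute a fixed multiple of $\eta_\alpha$, chosen so that the second term of $\Phi$ becomes $\eta_\alpha x^\alpha\Omega_\alpha$ with $\Omega_\alpha(0)=1$. The LMI is the direct sum of these blocks.

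Let $\psi$ be its potential when all $\eta_\alpha$ vanish. It is even in each variable and has quadratic part $|x|^2/2$. Therefore $\partial_i\psi=x_i(1+o(1))$.

Block $\alpha$ involves $x_i$ only if $\alpha_i>0$. In that case its even part contributes $O(\eta_\alpha^2|x_i|)$ to $\partial_i(\phi-\psi)$, and its other part contributes
$$\eta_\alpha\big(\Omega_\alpha+x_i\,\partial_i\Omega_\alpha/\alpha_i\big)\,\partial_ix^\alpha .$$
This proves (3.1). □

**Example 3.1.** Put $d=n-1$, write $y=x_n$, and set $x_0=1$. For small $\varepsilon>0$ let
$$B=12n^2,\qquad t_j=\varepsilon^{B^j},\qquad e_k=k\ \ (1\le k<d),\qquad e_d=d+1 .$$
Thus $t_{j+1}=t_j^B$. With $Q(a,b)=(a-b)(a-3b)$, define for $j\in[q]$
$$Z_j=Q\big(y,t_j^{1/2}\big)\prod_{k=1}^dQ\big(x_k,t_j^3x_{k-1}\big),\qquad 
P_j=-\sum_{k=1}^dt_j^{e_k}x_k+t_j^d\int_0^yZ_j\,dy .$$
All the $P_j$ use the same monomials: $x_1,\dots,x_d$ and at most $3^n$ others, each of degree at most $2n+1$. Constraint $j$ is the LMI that Lemma 3.1 assigns to $P_j$. Its size is at most
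$$2d+3^n2^{2n+1}\le3\cdot12^n .$$
Assumption 1 holds, and every potential is strictly convex.

In this example, each of the $n$ factors of $Z_j$ lets one coordinate of $x$ select a constraint. The direction $s$ will select up to $\lfloor d/2\rfloor$ further constraints, as a supporting hyperplane does for a cyclic polytope.

In the rest of this section, $n$ and $q$ are fixed and $\varepsilon\to0$. We consider points $x\to0$ with $x_1,\dots,x_d>0$, so that $x\in\mathcal R$. Set
$$N_j=\max\big(|y|,t_j^{1/2}\big)^2\prod_{k=1}^d\max\big(x_k,t_j^3x_{k-1}\big)^2 .$$
Every term in the expansion of $Z_j$ is $O(N_j)$, and every term of its integral is $O(|y|N_j)$. For $k\le d$, formula (3.1) gives
$$\partial_k\phi_j=\partial_k\psi-t_j^{e_k}(1+o(1))+O\big(t_j^dN_j|y|/x_k+t_j^{2d}x_k\big), \tag{3.2}$$
$$\partial_y\phi_j=\partial_y\psi+t_j^d\big(Z_j+o(N_j)\big)+O\big(t_j^{2d}|y|\big). \tag{3.3}$$
If also $|y|=O(x_k^2)$, then
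$$\partial_k\phi_j=x_k(1+o(1))-t_j^{e_k}(1+o(1)). \tag{3.4}$$
All estimates below are uniform over the parameter boxes used.

**Lemma 3.2.** *Let $J\ne[q]$ and $2\le|J|\le\kappa(n)$. Then $J$ is a face in Example 3.1 for all small $\varepsilon$.*

*Proof.* Put $h=\min(|J|-1,d)\ge1$. Write the $h+1$ smallest elements of $J$ as
$$i_h<\dots<i_1<i_0=a,$$
and let $M$ be the rest of $J$. Then $2|M|\le d$, and $M$ is empty unless $h=d$.

*Step 1: a box of points and directions.* Take parameters $u_j$ for $j\in J$ and $v_k$ for $h<k\le d$, each in $[1/2,2]$. Define
$$x_k=u_{i_k}t_{i_k}^3x_{k-1}\quad(1\le k\le h),\qquad x_k=v_kt_{i_h}^{e_k-e_h}x_h\quad(h<k\le d),\qquad y=u_at_a^{1/2}.$$
For $k\le d$, the ratio $x_k/x_{k-1}$ tends to $0$ and is at least a constant times $t_{a-1}^3$. So $x_d$ is the smallest of $x_1,\dots,x_d$, and it is at least a constant times $t_{a-1}^{3d}$. Since $B/2>3d(2d+1)$,
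$$y=o\big(x_d^{2d+1}\big). \tag{3.5}$$
In particular, (3.4) applies. Next set
$$H=y^2\prod_{k=1}^dx_k^2,\qquad g(t)=t^{d-2|M|}\prod_{l\in M}Q(t,t_l/u_l)=t^d+\sum_{k=0}^{d-1}g_kt^k .$$
Let $s_n=1$ and $s_k=-Hg_k$ for $1\le k<d$. Determine $s_d$ from the exact equation
$$s\cdot\nabla\psi(x)=Hg_0. \tag{3.6}$$
This is possible because $\partial_d\psi\sim x_d>0$. The vector $s$ depends continuously on the parameters, and $s_k=O(y/x_d)$ for all $k\le d$.

*Step 2: the signs of $p_j=s\cdot\nabla\phi_j(x)$.* From (3.2), (3.3) and (3.6),
$$p_j=t_j^d\big(Z_j+o(N_j)\big)+H\sum_{k=0}^{d-1}(1+o(1))g_kt_j^k+O\Big(t_j^dN_j\frac{y^2}{x_d^2}+t_j^{d+1}\frac y{x_d}\Big).$$
Here we used $e_d=d+1$ and $2d\ge d+1$. Since $N_j\ge t_jx_d^{2d}$, the last term is $o(t_j^dN_j)$ by (3.5). Hence
$$p_j=t_j^d\big(Z_j+o(N_j)\big)+H\sum_{k=0}^{d-1}(1+o(1))g_kt_j^k. \tag{3.7}$$
Let $\chi(\rho)=Q(\rho,1)/\max(\rho,1)^2$ for $\rho>0$. Its limits at $0$ and $\infty$ are $3$ and $1$, and
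$$\chi(1/2)>0>\chi(2).$$

Suppose $j\le a$. All roots of $g$ are $o(t_j)$, so $g_kt_j^k=o(t_j^d)$ for $k<d$. As $H\le N_j$, equation (3.7) gives
$$p_j/(t_j^dN_j)=Z_j/N_j+o(1).$$
The quotient $Z_j/N_j$ is a product of $n$ values of $\chi$. Their arguments are
$$u_a(t_a/t_j)^{1/2},\qquad u_{i_k}(t_{i_k}/t_j)^3\quad(1\le k\le h),$$
and, for $h<k\le d$, numbers of order $t_{i_h}/t_j^3$ or $t_{i_h}^2/t_j^3$. If $j\in J$, exactly one argument equals $u_j$. Every other argument tends to $0$ or $\infty$.

Suppose $j>a$. Then all these arguments tend to $\infty$, so $N_j=H$ and $Z_j=H(1+o(1))$. Put
$$D_j=t_j^{d-2|M|}\prod_{l\in M}\max(t_j,t_l/u_l)^2 .$$
Each term of $g(t_j)$ is $O(D_j)$. Thus (3.7) gives
$$\frac{p_j}{HD_j}=\frac{g(t_j)}{D_j}+o(1)=\prod_{l\in M}\chi(u_lt_j/t_l)+o(1).$$
Again one argument equals $u_j$ if $j\in J$, and every other argument tends to $0$ or $\infty$.

For small $\varepsilon$ we conclude the following.

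(a) If $j\notin J$, then $p_j>0$ on the whole box.

(b) If $j\in J$, then $p_j>0$ where $u_j=1/2$, and $p_j<0$ where $u_j=2$.

*Step 3: balancing the first $d$ coordinates.* Put $w_0=1$ and $w_l=x_l/t_{i_l}^{e_l}$ for $1\le l\le h$. Consider the matrix
$$T_{kl}=\frac{w_l}{x_k}\,\partial_k\phi_{i_l}(x),\qquad1\le k\le d,\quad0\le l\le h.$$
By (3.4) and (3.5), $T_{k0}\to1$. For $l\ge1$ we have $w_l=O(t_{i_l}^{3l-e_l})\to0$. Therefore
$$T_{kl}=o(1)-(1+o(1))\,\frac{x_l}{x_k}\,t_{i_l}^{e_k-e_l}.$$
The quantity $(x_l/x_k)\,t_{i_l}^{e_k-e_l}$ behaves as follows.

- If $k=l$, it equals $1$.
- If $k<l$, it tends to $0$, since $x_l/x_k=O(t_{i_l}^{3(l-k)})$ and $e_l-e_k\le2(l-k)$.
- If $k>l$ and $l<h$, it tends to $0$, since $x_l/x_k=O(t_{i_{l+1}}^{-3d})$ and $t_{i_l}\le t_{i_{l+1}}^B$.
- If $k>l=h$, it equals $1/v_k$.

So the first $h$ rows of $T$ converge to $[\,\mathbf 1\mid -I_h\,]$. For small $\varepsilon$ they have rank $h$. Their kernel is spanned by a vector $\lambda$ with $\lambda_0=1$, which depends continuously on the parameters and tends to $(1,\dots,1)$. For $k>h$ we get $(T\lambda)_k=1-1/v_k+o(1)$. Thus, for small $\varepsilon$:

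(c) The vector $\lambda$ is positive. For $k>h$, the number $(T\lambda)_k$ is negative where $v_k=1/2$ and positive where $v_k=2$.

*Step 4: the face.* By (b), (c) and the Poincaré–Miranda theorem, some choice of parameters gives $T\lambda=0$ and $p_j=0$ for all $j\in J$. With (a), this yields (2.1).

Let $\nabla'$ denote the first $d$ components of the gradient. The equation $T\lambda=0$ says that $\nabla'\phi_{i_0},\dots,\nabla'\phi_{i_h}$ are positively dependent. If $M\ne\varnothing$, then $h=d$ and these vectors have rank $d$. Their positive combinations then fill $\mathbb R^d$, and so include $-\sum_{l\in M}\nabla'\phi_l$. In either case,
$$\sum_{j\in J}\omega_j\nabla'\phi_j(x)=0\qquad\text{for some weights }\omega_j>0.$$
Since $s_n=1$ and $p_j=0$ on $J$, the last component of $\sum_{j\in J}\omega_j\nabla\phi_j(x)$ also vanishes. Lemma 2.2 applies. □

**Lemma 3.3.** *Let $q\ge2$ and $a\in[q]$. Then $\{a\}$ is a face in Example 3.1 for all small $\varepsilon$.*

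*Proof.* Use the box given by $x_k=v_kt_a^{e_k}$ with $v_k\in[1/2,2]$ for $k\le d$, and $|y|\le t_a^{2d+2}$. Here (3.4) applies and $N_a=O(x_d^2)$. Hence
$$\partial_k\phi_a=t_a^{e_k}(v_k-1+o(1)),\qquad\partial_y\phi_a=y+o\big(t_a^{2d+2}\big).$$
By the Poincaré–Miranda theorem, $\nabla\phi_a$ vanishes somewhere in the box. By Lemma 2.2, it remains to find $s$ with $s\cdot\nabla\phi_j>0$ on the box for all $j\ne a$.

If $d\ge2$, take $s=(1,-t_a^{-1/2},0,\dots,0)$. By (3.4), $s\cdot\nabla\phi_j$ is asymptotic to $x_1$ for $j>a$, and to $t_a^{-1/2}t_j^{e_2}$ for $j<a$.

If $d=1$, take $s=(t_a,1)$. By (3.3) and (3.4), $s\cdot\nabla\phi_j$ is asymptotic to $v_1t_a^3$ for $j>a$, and to $t_jZ_j\sim9t_j^8$ for $j<a$. □

**Theorem 3.4.** *For every $n\ge2$ and $q>\kappa(n)$ there is a $\kappa(n)$-neighborly system of $q$ diagonal LMIs of size at most $3\cdot12^n$. It remains $\kappa(n)$-neighborly under all sufficiently small symmetric perturbations of its matrices.*

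*Proof.* There are finitely many sets $J$, so one value of $\varepsilon$ serves for all of them in Lemmas 3.2 and 3.3.

Now perturb the matrices, keeping the same boxes of points and directions. The points remain feasible, and the solution set of each constraint remains bounded. The sign and rank conditions used in the two proofs are open conditions on compact boxes. They therefore persist, and the Poincaré–Miranda arguments apply again. □

## 4. LARGE FACES AND INDISCERNIBLE CONSTRAINTS

We now show that the division of labor in Example 3.1 cannot be improved. Roughly, the point $x$ can distinguish constraints in at most $n$ groups, and the remaining groups are governed by one polytope of dimension at most $n-1$.

We use the compactness theorem and two facts about real closed fields $\mathbb K$; see [12]. Such a field satisfies the same first-order sentences as $\mathbb R$. Every subset of $\mathbb K$ definable with parameters is a finite union of points and intervals.

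Let $I_i=(a_{i,\lambda})_{\lambda\in\mathbb Q}$, $i\in[k]$, be sequences of vectors over $\mathbb K$. A *selection* takes finitely many entries from each sequence, in increasing order of index. Its *shape* records how many entries come from each sequence. The sequences are *mutually indiscernible over* $C\subseteq\mathbb K$ if selections of equal shape satisfy the same formulas with parameters in $C$.

The next lemma is a special case of [8, Lemma 4.1]. We include a direct proof for real closed fields.

**Lemma 4.1.** *If $I_1,\dots,I_k$ are mutually indiscernible over $C$, and $b\in\mathbb K$, then some $k-1$ of them are mutually indiscernible over $C\cup\{b\}$.*

*Proof.* Suppose not, and fix $i$. There are a formula $\theta$ over $C$ and two selections of equal shape, both avoiding $I_i$, on which $\theta(b;\cdot)$ has different truth values. One selection can be turned into the other by moving one entry at a time while preserving order. So we may assume that they differ in a single entry, which belongs to $I_{j(i)}$ for some $j(i)\ne i$.

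Let the index $\lambda$ of this entry range over the open interval $\Lambda\subseteq\mathbb Q$ allowed by its neighbors. Write $c(\lambda)$ for the resulting selection, and $c(\mu),c(\mu')$ for the two given ones, with $\mu<\mu'$.

The set $\{v\in\mathbb K:\theta(v;c(\lambda))\}$ has finitely many boundary points $f_1(\lambda)<\dots<f_N(\lambda)$. By indiscernibility, $N$ does not depend on $\lambda$. Neither does the pattern of boundary points and gaps that belong to the set. Hence, for one of these functions $f$, the numbers $b-f(\mu)$ and $b-f(\mu')$ have different signs in $\{-,0,+\}$.

So $b$ lies in the closed interval $\Gamma_i$ with distinct endpoints $f(\mu)$ and $f(\mu')$. These endpoints are definable from $C$ and entries outside $I_i$. By indiscernibility, $f$ is strictly monotone on $\Lambda$.

Choose $i$ so that $\Gamma_i$ is longest. Keep its $f$ and $\Lambda$, and put $j=j(i)$. Consider the statement
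$$\Gamma_j\text{ meets the closed interval between }f(\lambda)\text{ and }f(\lambda')\text{, and is no longer than it.}$$
It is true for $(\lambda,\lambda')=(\mu,\mu')$, because both intervals contain $b$. The statement does not mention $b$, and $\Gamma_j$ is defined without $I_j$. By indiscernibility it is true for all $\lambda<\lambda'$ in $\Lambda$.

Take $\lambda_1<\dots<\lambda_5$ in $\Lambda$. The pairs $(\lambda_1,\lambda_2)$ and $(\lambda_4,\lambda_5)$ show that $\Gamma_j$ contains $f(\lambda_2)$ and $f(\lambda_4)$. So its length exceeds $|f(\lambda_3)-f(\lambda_2)|$. This contradicts the statement for $(\lambda_2,\lambda_3)$. □

A *transversal* of disjoint sets $V_1,\dots,V_k$ contains one element of each.

**Lemma 4.2.** *Fix $n$, $m$ and $k>\kappa(n)$. There is an integer $r$ such that no system of LMIs of size at most $m$ in $\mathbb R^n$ contains $k$ disjoint sets of $r$ constraints all of whose transversals are faces.*

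*Proof.* Pad each LMI with an identity block to size $m$, and regard it as the vector $a$ of its coefficients. The vector $G(a,x)=-\nabla\det A(x)$ is polynomial in $(a,x)$. At feasible points it is a positive multiple of the gradient of the potential.

Suppose such sets exist for every $r$. We claim that some real closed field $\mathbb K$ contains sequences $(a_{i,\lambda})_{\lambda\in\mathbb Q}$, $i\in[k]$, mutually indiscernible over $\varnothing$, and vectors $x,s\in\mathbb K^n$ with
$$s\cdot G(a_{i,0},x)=0,\qquad s\cdot G(a_{i,\lambda},x)>0\quad(\lambda\ne0),\qquad i\in[k]. \tag{4.1}$$

By compactness, it suffices to satisfy any finite part of these requirements in $\mathbb R$. Such a part mentions finitely many formulas and indices. Start with a very large $r$. The product Ramsey theorem [5] gives subsets of the $k$ sets, of any prescribed size, on which the truth values of these formulas depend only on shape. Label their elements in order by the indices mentioned, including $0$. The transversal labeled $0$ is a face, so (2.1) supplies $x$ and $s$. This proves the claim.

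Apply Lemma 4.1 once for each coordinate of $x$. After renumbering, the first $h=k-n$ sequences are mutually indiscernible over $\{x_1,\dots,x_n\}$.

Fix an integer $L\ge2$, and put $G_{i,\lambda}=G(a_{i,\lambda},x)$ for $i\in[h]$ and $\lambda\in[L]$. For every $(\lambda_1,\dots,\lambda_h)\in[L]^h$, some linear functional vanishes on the $G_{i,\lambda_i}$ and is positive on all the other $G_{i,\lambda}$. Indeed, this is a first-order statement with parameter $x$. Subtracting $\lambda_i$ from the indices in sequence $i$ preserves its truth value, and turns it into a consequence of (4.1).

The existence of $hL$ vectors with this property is a first-order sentence. So such vectors also exist in $\mathbb R^n$. The sum of the functionals for $(1,\dots,1)$ and $(2,\dots,2)$ is positive on all of them. We can therefore rescale them by positive factors to lie in one affine hyperplane.

Their convex hull then has dimension at most $n-1$, at most $hL$ vertices, and at least $L^h$ faces. The upper bound theorem gives
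$$L^h=O\big(L^{\lfloor(n-1)/2\rfloor}\big).$$
Since $L$ is arbitrary, $k=n+h\le n+\lfloor(n-1)/2\rfloor=\kappa(n)$, a contradiction. □

**Theorem 4.3.** *For each $n\ge2$, $m\ge1$ and $k>\kappa(n)$ there are $C,\delta>0$ such that every system of $q$ LMIs of size at most $m$ in $\mathbb R^n$ has at most $Cq^{k-\delta}$ faces with $k$ elements.*

*Proof.* Erdős [3] proved that a $k$-uniform hypergraph on $q$ vertices has $O(q^{k-1/r^{k-1}})$ edges if it contains no complete $k$-partite subhypergraph with parts of size $r$. Apply this to the $k$-element faces, with $r$ from Lemma 4.2. □

No general position assumption is needed in this theorem.

## 5. COUNTING THE FACES OF THE REGION OF WEIGHTED ANALYTIC CENTERS

The two preceding sections combine to give our **main theorem**.

**Theorem 5.1.** *Let $n\ge2$ and $k\ge1$. The following are equivalent.*

(a) *For some $m$ there are $k$-neighborly systems in $\mathbb R^n$ with arbitrarily many LMIs, all of size at most $m$.*

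(b) *$k\le\lfloor(3n-1)/2\rfloor$.*

*When these hold, one can take $m=3\cdot12^n$ and diagonal matrices.*

*Proof.* Theorem 3.4 shows that (b) implies (a). A $k$-neighborly system has $\binom qk$ faces with $k$ elements, so Theorem 4.3 shows that (a) implies (b). □

For a set $I$ of constraints, a *repelling limit* in the sense of [7] is a limit of weighted analytic centers as the weights in $I$ are multiplied by $\mu\to\infty$. The WF algorithm approximates these limits for $|I|=n$. On our examples it needs every such $I$.

**Corollary 5.2.** *In the system of Theorem 3.4, every $n$-element set $J$ has an open set $U\subseteq\mathcal R$ that meets $\partial\mathcal W$ and contains no repelling limit of any other nonempty set of at most $n$ constraints.*

*Proof.* Take the point $x\in\partial\mathcal W$ constructed for $J$ in Lemma 3.2. The gradients indexed by $J$ have rank $n-1$ there. With (2.1), this shows that the $q$ gradients at $x$ have exactly one nonnegative dependence with coefficient sum $1$. Its support is $J$.

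By compactness of the simplex, there is a neighborhood $U$ of $x$ in which the support of every nonzero nonnegative dependence contains $J$. A repelling limit of $I$ that lies in $\mathcal R$ satisfies $\sum_{j\in I}\omega_j\nabla\phi_j=0$. If it lies in $U$, then $I\supseteq J$. □

Finally we bound the total number of faces. After a positive rescaling, a nonzero vector $s$ has some coordinate equal to $\pm1$. This gives $2n$ charts of dimension $2n-1$ for the pairs $(x,s)$ with $x\in\mathcal R$. Put $p_j(x,s)=s\cdot\nabla\phi_j(x)$. Call the system *generic* if, in each chart and for each nonempty $J$, zero is a regular value of $(p_j)_{j\in J}$.

**Lemma 5.3.** *For given matrix sizes, almost every system is generic.*

*Proof.* We have
$$p_j=-\operatorname{tr}\Big(A^{(j)}(x)^{-1}\sum_is_iA_i^{(j)}\Big).$$
Consider a point of a chart with $s_n=\pm1$. Add $\tau I$ to $A_n^{(j)}$ and subtract $\tau x_nI$ from $A_0^{(j)}$. At that point, this changes $p_j$ by $\mp\tau\operatorname{tr}A^{(j)}(x)^{-1}$ and changes no other $p_l$. So $(p_j)_{j\in J}$ is a submersion when the matrices are included among the variables. The other charts are alike, and the parametric form of Sard's theorem completes the proof. □

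We use Sharir's theorem [15]. Take $q$ partially defined functions of $D$ variables in general position, whose graphs are semialgebraic surface patches described by a bounded number of polynomials of bounded degree. Then their upper envelope has $O(q^{D+\gamma})$ vertices for every $\gamma>0$.

**Theorem 5.4.** *Fix $n\ge2$, $m\ge1$ and $\gamma>0$. Let $f(q)$ be the largest number of faces of a generic system of $q$ LMIs of size at most $m$ in $\mathbb R^n$. Then $f(q)=O(q^{2n-2+\gamma})$. If $m\ge3\cdot12^n$, then also $f(q)=\Omega(q^{\kappa(n)})$. For such $m$,*
$$f(q)=q^{2+o(1)}\quad(n=2),\qquad f(q)=q^{4+o(1)}\quad(n=3).$$

*Proof.* By Lemma 5.3, the open set of systems in Theorem 3.4 contains a generic one. This gives the lower bound.

A generic system has no face with more than $2n-1$ elements. There are $O(q^{2n-2})$ sets with at most $2n-2$ elements. It remains to count faces with exactly $2n-1$ elements, and we do so in one chart, say $s_n=1$.

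Write $s=(\sigma,1)$ and $x=(\xi,0)+\tau s$, so that $(\xi,\sigma)\in\mathbb R^{2n-2}$ describes a line. Then $p_j$ is the derivative of $\phi_j$ with respect to $\tau$. Each face $J$ being counted gives a nondegenerate common zero of the $p_j$, $j\in J$, at which all other $p_j$ are positive. Choose one zero for each face. These finitely many zeros persist when every $p_j$ is replaced by $p_j+\beta\tau$, for small $\beta>0$.

On every line that meets $\{A^{(j)}\succ0\}$, the function $\phi_j+\beta\tau^2/2$ has a unique minimizer $\tau=\tau_j(\xi,\sigma)$. The function $\tau_j$ is analytic. Its graph is semialgebraic, with complexity bounded in terms of $n$ and $m$. Moreover, $p_j+\beta\tau$ has the sign of $\tau-\tau_j$.

Each chosen zero is therefore a vertex of the upper envelope of the $\tau_j$. The graphs indexed by $J$ meet transversally there, and all other graphs are defined nearby and lie strictly below. Such vertices survive a small perturbation of the graphs into general position. By Sharir's theorem there are $O(q^{2n-2+\gamma})$ of them.

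The last assertion follows because $\kappa(n)=2n-2$ for $n=2,3$. □

## 6. CONCLUSION

With matrices of bounded size and arbitrarily many constraints, regions of weighted analytic centers can be $\lfloor(3n-1)/2\rfloor$-neighborly, and no more. This is about three times the threshold for polytopes. In the worst case, the reduction of [7] to subsets of $n$ constraints requires all $\binom qn$ subsets.

Two questions remain. For $n\ge4$, Theorem 5.4 leaves the exponent of the total number of faces between $\lfloor(3n-1)/2\rfloor$ and $2n-2$. Also, our matrix size is independent of $q$ but exponential in $n$. We do not know whether the same threshold is attained by ellipsoids, or by matrices whose size is independent of $n$.
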